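# Arms Races without Competitive Selection: Runtime Analysis of Co-evolutionary Algorithms on Transitive Binary Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-evolutionary algorithms (CoEAs) rely on an arms race between two populations. With win/lose payoffs, the race can stop as soon as one population outruns the other. Previous runtime analyses of such races treat the DIAGONAL game, where both players improve equally easily. We study games decided by $m$ hidden skill levels, with arbitrary encodings.

First, we show that favouring winners can be fatal. A non-elitist CoEA with payoff-based selection and sufficiently large populations needs exponential time on a variant of DIAGONAL if even one population favours winners. This includes the PDCoEA. Second, we give a selection rule that solves every game in which levels decide the outcome outside a band of width $\Delta$. It uses $O(m^3s^{-2}\log^2 m)$ evaluations, provided that the populations start engaged and that mutation reaches the current level and each of the next $5\Delta+2$ levels with probability at least $s$. The factor $s^{-2}$ is unavoidable for algorithms that use only mutation and payoffs. Third, for $\Delta=0$, no preference for winning is needed: it suffices to sample four games and discard the sample if one side wins them all. If mutation can advance one level and can return to two fixed consecutive levels, each with probability at least $s$, this rule finds the optimum from any initial populations. With a polynomially small mutation probability and a polynomially large population, its expected runtime is a polynomial, of large degree, in $m$ and $1/s$.

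## Introduction

In test-based optimisation, a design can be assessed only by whether it passes particular tests. Hillis (1990) proposed evolving the tests together with the designs, so that each side provides a curriculum for the other. The best-known obstacle is *disengagement*: one population wins every game, the payoffs stop distinguishing individuals, and progress ends (Watson and Pollack 2001; Cartlidge and Bullock 2004).

Lehre and Lin (2024) asked when a CoEA can solve a binary test-based problem in polynomial time, and introduced DIAGONAL as a first benchmark. They later analysed the Pairwise Dominance CoEA (PDCoEA) on it, and identified large populations and low mutation rates as the means of keeping an arms race going (Lehre and Lin 2025). In DIAGONAL, however, the players share one encoding, and neither can leap ahead. Designs and tests in applications are rarely so well matched. We ask which selection rules sustain an arms race whatever the encodings are.

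**Related Work:** Lehre and Lin (2024) proved that a restarted $(1,\lambda)$-CoEA approximates the optimum of DIAGONAL. The polynomial bound of Lehre and Lin (2025) for the PDCoEA assumes a special initialisation and an unproved condition on the test population. It builds on the level-based theorem of Lehre (2022), whose hypotheses on selection must be verified for each game. Benford and Lehre (2024a,b) obtained upper bounds for classes of symmetric and impartial games. Those bounds concern self-play, where both players are drawn from one distribution.

Many remedies for disengagement have been tested empirically. They include the phantom parasite (Rosin 1997), reduced virulence (Cartlidge and Bullock 2004), minimal criteria (Brant and Stanley 2017) and substitution of the fittest (Alcaraz-Herrera and Cartlidge 2021). We know of no runtime guarantee for them.

Our rules draw on earlier ideas. Valuing a test for the designs it distinguishes is due to Ficici and Pollack (2001); see also de Jong and Pollack (2004). Discarding groups with identical outcomes is used in reinforcement learning (Yu et al. 2025). Dennis et al. (2020) observed that a pure adversary produces unsolvable tasks, which is the effect behind our exponential lower bound. Czarnecki et al. (2020) argued that real games are transitive at large scale and cyclic at small scale, which motivates our class of games.

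**Our Contributions:** We prove three theorems.

1. *Competitive selection fails* (Theorem 1). We add a switchable bonus to one player of DIAGONAL. If that player's selection favours winners, the opponent's selection is payoff-based, and the populations are large enough, then the runtime is exponential. The bonus may be given to either player, so moderating only the tests does not give a general solution.
2. *Selecting distinctions succeeds* (Theorem 2). We give one runtime bound for all games that are transitive outside a band, with arbitrary outcomes inside it. Apart from an engaged start and suitable parameters, the only hypothesis is a lower bound on the probabilities of short upward mutations. The dependence on that bound is optimal (Proposition 1).
3. *Engagement alone drives an arms race* (Theorem 3). On transitive games, a rule that plays four games per offspring, and cannot tell winning from losing, reaches the optimum in polynomial time from any start. It needs one-step mutations, random restarts of individuals, a low mutation probability and a large population.

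To our knowledge, these are the first runtime guarantees for two-population CoEAs on a class of binary games with arbitrary encodings. All proofs are in the appendix.

## Preliminaries & Problem

**Notations:** We write $[n]=\{1,\dots,n\}$, $|z|$ for the number of 1-bits of $z$, and $\|\cdot\|$ for the 1-norm. Populations are indexed multisets.

**Binary Zero-Sum Games:** Let $\mathcal X$ and $\mathcal Y$ be finite sets of *designs* and *tests*, and let $g:\mathcal X\times\mathcal Y\to\{-1,1\}$. If $g(x,y)=1$, then $x$ *beats* (or *passes*) $y$. Otherwise $y$ beats $x$. If some design passes every test, then the pure Nash equilibria (NE) are exactly the pairs whose design does so.

**Definition 1** ($\Delta$-transitive game). Let $\Delta\ge0$ be an integer. A game is *$\Delta$-transitive with $m$ levels* if every design and test $z$ has a level $\ell(z)\in[m]$ such that
$$g(x,y)=\begin{cases}1&\text{if }\ell(y)\le\ell(x),\\-1&\text{if }\ell(y)>\ell(x)+\Delta.\end{cases}$$
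The remaining payoffs are arbitrary. The game is *transitive* if $\Delta=0$. An *optimum* is a pair with $\ell(x)=\ell(y)=m$.

Every optimum is a pure NE. Algorithms do not see the levels. DIAGONAL is the transitive game on $\{0,1\}^n\times\{0,1\}^n$ with $\ell(z)=|z|+1$. For $\Delta\ge1$, a game may contain cycles and exponentially many designs with different payoffs.

### Co-evolutionary Algorithms

We use the following form of the co-evolutionary process of Lehre (2022). Its *runtime* is the number of payoff evaluations until $P_t\times Q_t$ contains an optimum.

**Algorithm 1: Non-elitist CoEA**

Require: population size $\lambda$, mutation probability $\varepsilon\in(0,1]$, operators `select` and `mutate`, and $P_0\in\mathcal X^\lambda$, $Q_0\in\mathcal Y^\lambda$.

For $t=0,1,\dots$, and independently for each $i\in[\lambda]$:

1. Draw $(x,y)\in P_t\times Q_t$ by `select`.
2. Apply `mutate` to each of $x$ and $y$, independently with probability $\varepsilon$.
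3. Store the results as $P_{t+1}(i)$ and $Q_{t+1}(i)$.

### Characteristic Lemma of Competitive Selection

For a member $z$ of either population, let $\sigma(z)$ be the probability that `select` returns it. Let $\mathrm{Win}(z)$ be the set of members of the opposing population that it beats.

**Definition 2.** Selection is *payoff-based* in a population if $\mathrm{Win}(z)=\mathrm{Win}(z')$ always implies $\sigma(z)=\sigma(z')$. It is *competitive* if $\mathrm{Win}(z)\supseteq\mathrm{Win}(z')$ always implies $\sigma(z)\ge\sigma(z')$.

Tournament, ranking and truncation selection on the number of wins are competitive when ties are broken uniformly for each offspring.

The PDCoEA draws two uniform pairs. It returns $(x_1,y_1)$ if $g(x_1,y_2)\ge g(x_1,y_1)\ge g(x_2,y_1)$, and $(x_2,y_2)$ otherwise.

**Lemma 1.** Let $p(z)=|\mathrm{Win}(z)|/\lambda$, and let $\overline{p^2}$ be the mean of $p^2$ over the population of $z$. On every binary game, the PDCoEA has $\sigma(z)=(1+p(z)^2-\overline{p^2})/\lambda$. Hence it is competitive in both populations.

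## Exponential Lower Bound for Competitive Selection

We change DIAGONAL by letting one player switch on a bonus.

**Definition 3** (BONUS$_k$ game). Let $1\le k\le n$. One player, called *favoured*, uses strings $(z,\beta)\in\{0,1\}^n\times\{0,1\}^k$. The other uses strings $z\in\{0,1\}^n$. A favoured string is *boosted* if $|\beta|$ is odd, and then has score $\min\{n,|z|+\lceil0.48n\rceil\}$. Every other string has score $|z|$. A design passes a test if and only if its score is at least that of the test.

Either player may be the favoured one. The game is transitive with $n+1$ levels.

The operator $\mathrm{mut}_{\chi,\rho}$ returns a uniformly random string with probability $\rho$. Otherwise it flips each bit independently with probability $\chi/n$. Taking $\varepsilon=1$ and $\rho=0$ gives the usual bit-wise mutation.

**Theorem 1.** *For every constant $\chi>0$, there are constants $c,C>0$ such that the following holds for large $n$. Let $1\le k\le cn$, $\rho\in[0,1/2]$, $\varepsilon\in(0,1]$ and*
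$$C\left(\frac n{k\varepsilon}\right)^2\le\lambda\le e^{cn}.$$
*Run Algorithm 1 on* BONUS$_k$ *with $\mathrm{mut}_{\chi,\rho}$ and uniformly random initial populations. Suppose that selection is competitive in the favoured population and payoff-based in the other. Then, with probability at least $1-e^{-cn}$, no string of score $n$ appears in the first $e^{cn}$ generations. In particular, no pure NE appears.*

For the PDCoEA with bit-wise mutation, a single extra bit therefore causes exponential runtime once $\lambda\ge Cn^2$. Taking $k=\lfloor cn\rfloor$ covers every population size from a constant up to $e^{cn}$.

The cause is that boosted strings beat every opponent. Competitive selection must prefer them, so it cannot maintain the intermediate strings from which the opponent could learn. The opponent in turn never becomes strong enough to tell boosted strings apart.

## Distinction Selection Finds the NE of Δ-Transitive Games Efficiently

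Our first rule gives one parent slot to each of the best distinct behaviours. It pairs each chosen design with a test that separates it from the next behaviour.

**Algorithm 2: Distinction selection with parameter $\mu$**

Once per generation:

1. Evaluate all $\lambda^2$ pairs, and group the designs that pass the same tests.
2. Take the first design of each group. Order these as $x_1,\dots,x_\kappa$ by non-increasing number of tests passed, breaking ties by position.
3. For $i<\kappa$, let $y_i$ be the first test that $x_i$ passes and $x_{i+1}$ fails.

On each call, return $(x_i,y_i)$ with $i$ uniform in $[\min\{\mu,\kappa-1\}]$. If $\kappa=1$, return a uniform pair.

The test $y_i$ exists because $x_i$ passes at least as many tests as $x_{i+1}$, and not the same ones. We need one condition on mutation.

**(L)** For each $i\in\{0,\dots,5\Delta+2\}$, `mutate` takes every individual of level $j$ to level $\min\{j+i,m\}$ with probability at least $s$.

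The remaining probability is unrestricted. In particular, mutation may usually send one player far ahead of the other. If an operator only guarantees a one-level step with probability $s_1$, applying it a uniformly random number of times in $\{0,\dots,5\Delta+2\}$ gives (L) with $s=s_1^{5\Delta+2}/(5\Delta+3)$.

**Definition 4.** Put $D=\Delta+1$. The populations are *engaged at level $j$* if they contain designs of levels $j$ and $j+D$, and tests of levels $j$, $j+D$ and $j+2D$.

**Lemma 2.** Suppose that the game is $\Delta$-transitive, $\mu\ge m$, and the populations are engaged at level $j$. Then there are $i\le\min\{\mu,\kappa-1\}$ and an integer $j'>j$ such that $\ell(x_i)$ and $\ell(y_i)$ both lie in $[j'-3\Delta,j']$.

Lemma 2 rests on a pigeonhole argument. Runaway designs can push the engaged ones out of the parent list only by showing more than $m$ behaviours. Two consecutive behaviours must then have nearly equal levels, and the test separating them supplies a new well-matched pair.

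**Theorem 2.** *Consider a $\Delta$-transitive game with $m$ levels and a mutation operator satisfying (L). Let $\eta\in(0,1)$. Run Algorithm 1 with distinction selection, $\varepsilon=1$, $\mu\ge m$ and $\lambda\ge(\mu/s)\ln(6m/\eta)$, from populations engaged at some level. With probability at least $1-\eta$, it finds an optimum within $m$ generations. For the smallest permitted $\mu$ and $\lambda$, this is*
$$O\big(m^3s^{-2}\log^2(m/\eta)\big)$$
*evaluations.*

Consider bit-wise mutation with constant $\chi$, and uniform initial populations. On BONUS$_k$, condition (L) holds with $s=\Omega(n^{-2})$. Each score within constant distance of $n/2$ initially has probability $\Omega(n^{-1/2})$, so the populations start engaged with high probability. Theorem 2 then gives runtime $O(n^7\log^2n)$ with high probability.

The same argument, with $s=\Omega(n^{-5\Delta-2})$, gives polynomial runtime for constant $\Delta$ after *any* alteration of DIAGONAL on the pairs with $0<|y|-|x|\le\Delta$.

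If levels were visible, a hill-climber would need only $O(m/s)$ expected steps. With payoffs alone, the quadratic dependence on $1/s$ cannot be avoided.

**Proposition 1.** For every $s\in(0,1/3]$, there are a transitive game with ten levels, a mutation operator satisfying (L), and engaged initial populations with the following property. Consider any algorithm that creates individuals only by `mutate` and observes them only through payoffs. Within $T$ mutations and evaluations, it creates a design of level ten with probability at most $18Ts^2$.

## Four Games per Offspring Suffice on Transitive Games

Distinction selection reads the whole payoff table and orders designs by their wins. On transitive games we can do without both features.

**Algorithm 3: Engagement selection**

1. Draw $x_1,x_2$ from $P_t$ and $y_1,y_2$ from $Q_t$, independently and uniformly.
2. If the four payoffs $g(x_i,y_j)$ are not all equal, return $(x_1,y_1)$.
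3. Otherwise, return a new uniform pair from $P_t\times Q_t$.

This rule is unchanged when $g$ is replaced by $-g$. We make two assumptions on mutation.

**(M1)** `mutate` takes every individual of level $j<m$ to level $j+1$ with probability at least $s$.

**(M2)** For some fixed $b<m$, `mutate` takes every individual to each of the levels $b$ and $b+1$ with probability at least $s$.

Condition (M2) is the effect of occasionally replacing an individual by a random one. On DIAGONAL and BONUS$_k$, the operator $\mathrm{mut}_{\chi,1/2}$ satisfies both conditions with $s=\Omega(1/n)$.

### Technical Lemmas for Engagement Selection

Put $M=2m$. Give a test of level $i$ the *rank* $2i-1$, and a design of level $i$ the rank $2i$. The higher rank always wins, and the parity of a rank determines its *side*.

A *profile* is a vector $w\in[0,1]^M$ whose entries sum to one on each side. The profile $w^t$ of generation $t$ records the fraction of each population at each rank.

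Draw two ranks from each side of $w$ independently. Call the sample *mixed* if neither side wins all four games. Let $\Psi(w)$ be the probability of a mixed sample. Let $\psi_j(w)$ be this probability when the first draw on the side of $j$ is replaced by $j$. Define
$$a_j=\psi_j-\Psi,\qquad G=\sum_{j=1}^M w_ja_j^2.$$
Algorithm 3 selects rank $j$ with probability
$$v_j=w_j\psi_j+(1-\Psi)w_j=w_j(1+a_j).$$

The quantity $1-\Psi$ is the functional behind the two-sample test of Lehmann (1951). It is best studied in the coordinates $u_0=0$ and $u_j=w_j-u_{j-1}$. Thus $u_j$ is the mass at or below $j$ on the side of $j$, minus the corresponding mass on the other side. Hence $u_M=0$ and $\sum_ju_j=1$.

**Lemma 3.** Let $S=\sum_ju_j^3$. Then $S\ge M^{-2}$, and for $1\le j<M$,
$$a_j+a_{j+1}=S-u_j^2.$$

Lemma 3 shows why a rule that is indifferent to winning can cause an arms race. Above both populations we have $u_j=0$, so two new adjacent ranks have a positive total advantage.

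**Lemma 4.** Let $j\ne k$ be ranks on the same side. Let $A$ and $B$ be the masses strictly between them on that side and on the other side, respectively. Put $u=u_j$ if $k>j$, and $u=u_{j-1}$ if $k<j$. Then
$$a_k-a_j\le B\big(2(u+A)-B\big).$$
Moreover, $a_j\ge-2G^{2/5}$ for every rank $j$.

The last bound also covers ranks absent from the populations. Near a stationary profile, it limits the damage that any mutation operator can do to $\Psi$.

**Lemma 5.** Let $w$, $\nu$ and $w'$ be profiles with $w'=(1-\varepsilon)v+\varepsilon\nu+\xi$ and $\|\xi\|\le\varepsilon^{5/3}$. Then
$$\Psi(w')-\Psi(w)\ge G(w)/16-1000\,\varepsilon^{5/3}.$$

Since $\Psi$ is bounded, Lemma 5 forces $G$ to be small most of the time. It remains to show that $G$ cannot stay small while the populations have a gap.

Let $\nu^t$ be the profile obtained in expectation from generation $t$ by selecting and then always mutating. Define the sampling error $\xi^t$ by
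$$w^{t+1}=(1-\varepsilon)v^t+\varepsilon\nu^t+\xi^t.\tag{1}$$
Put $d=1/M$ and $L=\lceil d\varepsilon^{-4/5}\rceil$. A window of $2L$ consecutive steps is *calm* if $\|\xi^t\|\le\varepsilon^{5/3}$ in each step and $\sum_tG(w^t)\le d^2/(2^{12}L)$.

**Lemma 6.** Assume (M1), (M2) and $\varepsilon\le\min\{\varepsilon_0,s^2/M^8\}$, where $\varepsilon_0>0$ is a sufficiently small absolute constant. Throughout a calm window, $w_j^t\ge d/4$ for every rank $j\ge2b$.

The difficult case is a gap in which each side lacks the opponents that would reward its next step. We show that the missing mutants nevertheless accumulate on one side, and that they then give those on the other side an advantage.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Consider a transitive game with $m$ levels and a mutation operator satisfying (M1) and (M2). Run Algorithm 1 with engagement selection from arbitrary initial populations, with*
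$$\varepsilon\le\min\{\varepsilon_0,\ s^2/(2m)^8\},\qquad\lambda\ge\varepsilon^{-4}.$$
*With probability at least $1-\exp(-\varepsilon^{-1/3})$, in all but $O(\varepsilon^{-8/5})$ of the first $\lceil\varepsilon^{-5/3}\rceil$ generations, each level $b+1,\dots,m$ holds at least a fraction $1/(8m)$ of each population. The expected runtime is $O(\lambda\varepsilon^{-8/5})$. All implied constants are absolute.*

With the largest permitted $\varepsilon$ and the smallest permitted $\lambda$, the expected runtime is $O((m^4/s)^{12})$. The algorithm also keeps the optimum for most of the time, together with a full curriculum leading to it.

On BONUS$_k$ with $k\le cn$, these parameters and $\mathrm{mut}_{\chi,1/2}$ lie within the range of Theorem 1. Changing only the selection rule, from pairwise dominance to engagement, therefore changes the runtime from exponential to polynomial.

## Conclusion and Discussion

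Large populations and low mutation rates do not suffice to sustain an arms race, even on transitive games. In the setting of Theorem 1, a payoff-based rule that solves all such games must give up competitive selection in both populations. Theorems 2 and 3 show that general guarantees become possible once it does. Their hypotheses on mutation are lower bounds on the probabilities of a few moves, and they allow one player to be arbitrarily easier to improve than the other.

The exponents in Theorem 3 are large and unoptimised, so it establishes a mechanism and does not recommend parameters. We have not removed the assumptions in Lehre and Lin's bound for the PDCoEA on DIAGONAL itself. Three questions remain: whether (M2) can be dropped after an engaged start, whether a constant number of games per offspring suffices when $\Delta\ge1$, and what replaces Theorem 2 when there are several independent skills.

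## Appendix

### Proofs for Competitive Selection

**Proof of Lemma 1.** The first pair is returned exactly when the winner of its game also beats the opposing member of the second pair. This description is symmetric in the players, so it suffices to consider a design $x$.

Let $x'$ and $y$ be uniform members of the two populations, and let $\bar p$ be the mean of $p$ over the designs. Given $x_1=x$, the first pair is returned with probability
$$p(x)^2+\Pr(y\text{ beats }x'\text{ and }x).$$
Given $x_2=x$, the second pair is returned with probability
$$\bar p-\overline{p^2}+\Pr(y\text{ beats }x'\text{ but not }x).$$
The two $\Pr$ terms sum to $1-\bar p$. Adding the two expressions and dividing by $\lambda$ gives the claim. ∎

**Proof of Theorem 1.** Put $\delta=1/100$. Call a generation *stalled* if every favoured string has $||z|-n/2|<\delta n$ and every opposing string has $|z|<0.97n$. In a stalled generation, boosted strings have scores in $(0.97n,0.99n+1)$, so no string has score $n$. We bound the probability of leaving this state with one potential for each population.

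If $|z|=pn$ and $z'$ results from bit-wise mutation, then for every real $\theta$,
$$\mathrm E\,e^{\theta|z'|}\le e^{\theta|z|}\exp\!\big(\chi(pe^{-\theta}+(1-p)e^\theta-1)\big).\tag{2}$$

*The favoured population.* Define $\gamma\in(0,1/4)$ by
$$1-4\gamma=\exp\big(\chi(\cosh\delta-1-\delta\sinh\delta)\big),$$
and take $c\le\gamma/\chi$. Let $\varphi_\pm(z)=e^{\pm\delta(|z|-n/2)}$, $\varphi=\varphi_++\varphi_-$ and $K=e^{\delta^2n/2}$.

By (2), bit-wise mutation multiplies $\varphi_+$ in expectation by at most $1-4\gamma$ when $|z|\ge(1+\delta)n/2$. For the other strings, the expected new value is $O(K)$. The same holds symmetrically for $\varphi_-$. A uniform string has $\mathrm E\varphi=2\cosh(\delta/2)^n\le2K$. Since $\rho\le1/2$, an offspring of $z$ has expected $\varphi$-value at most
$$(1-\varepsilon\rho-2\gamma\varepsilon)\varphi(z)+O(K).\tag{3}$$

A boosted parent has a boosted offspring with probability at least $1-\varepsilon\rho-\gamma\varepsilon\ge1/4$. An unboosted parent has one with probability at least $\alpha:=\varepsilon\chi k/(4n)$, by flipping exactly one bit of $\beta$. Hence the probability $\pi$ that an offspring is boosted is at least $\alpha$. We have $\alpha\le\varepsilon$ and $\lambda\ge C'/\alpha^2$, where $C'=C\chi^2/16$ can be made as large as needed.

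Let $N$ be the number of boosted strings, and let $W$ be the sum of $\varphi$ over the favoured population. Put
$$N_0=\frac4{\gamma\varepsilon},\qquad h(N)=\frac1{N+1}+\frac2\alpha\mathbf 1[N<N_0],\qquad\Phi=W\,h(N).$$

For $J\sim\mathrm{Bin}(\lambda-1,\pi)$, we have $\mathrm E[1/(J+1)]=(1-(1-\pi)^\lambda)/(\lambda\pi)\le1/(\lambda\pi)$. For large $C'$, we also have $\mathrm EJ\ge\lambda\alpha/2\ge2N_0$, so a Chernoff bound gives
$$\Pr(J<N_0)\le e^{-\lambda\alpha/16}\le e^{-\sqrt{C'\lambda}/16}\le\frac{\gamma}{8\lambda^2}.$$
As $1/(\alpha\varepsilon)\le\lambda$, it follows that $\mathrm E\,h(J)\le(1+\gamma\varepsilon/4)/(\lambda\pi)$.

The function $h$ is non-increasing. In each summand of the next potential $\Phi'$, we may therefore replace the new value of $N$ by the number of boosted strings among the other $\lambda-1$ offspring. By independence and (3),
$$\mathrm E\,\Phi'\le\frac{(1+\gamma\varepsilon/4)(1-\varepsilon\rho-2\gamma\varepsilon)}{\pi}\sum_z\sigma(z)\varphi(z)+O(\lambda K).\tag{4}$$

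If $N<N_0$, the first term is at most $2W/\alpha\le\Phi$.

Suppose that $N\ge N_0$ and that the generation is stalled. Boosted strings then beat all opponents. By competitiveness, they share a selection probability $r$, and no favoured string has a larger one. Thus $\sum_z\sigma(z)\varphi(z)\le rW$ and $\pi\ge rN(1-\varepsilon\rho-\gamma\varepsilon)$. The first term of (4) is then at most
$$(1+\gamma\varepsilon/4)(1-\gamma\varepsilon)\frac WN\le(1+\gamma\varepsilon/4)^2(1-\gamma\varepsilon)\Phi\le\Phi.$$

So $\mathrm E\,\Phi'\le\Phi+O(\lambda K)$ in every stalled generation. Initially, $\mathrm E\,\Phi=O(\lambda^2K)$.

*The opposing population.* Let $H$ be the set of its members with $|z|\ge0.51n$. Put $\omega(z)=4^{|z|-0.96n}$. Let $\Gamma$ be the mean of $\omega$ over $H$, with $\Gamma=0$ if $H$ is empty. Set $q=1-\varepsilon+\varepsilon(1-\rho)e^{-0.6\chi}$.

For $|z|\ge0.96n$, inequality (2) with $e^\theta=4$ gives a multiplier of at most $e^{-0.6\chi}$. Mutation of any other string, and uniform resampling, both give an expected $\omega$-value of $O(1)$. Hence an offspring of $z$ has expected $\omega$-value at most
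$$q\,\omega(z)\mathbf 1[z\in H]+O(1).$$
For large $n$ we have $(1-\chi/n)^{\lceil0.51n\rceil}\ge e^{-0.6\chi}$. Thus an offspring of a member of $H$ has at least $0.51n$ ones with probability at least $q$.

In a stalled generation, every member of $H$ beats exactly the unboosted strings. The members of $H$ therefore share a selection probability $r'$. Let $\pi'\ge qr'|H|$ be the probability that an offspring belongs to the next set $H'$. Given which offspring belong to $H'$, these are identically distributed. Therefore
$$\mathrm E\,\Gamma'\le\frac{\Pr(H'\ne\emptyset)}{\pi'}\big(qr'|H|\,\Gamma+O(1)\big)\le\Gamma+O(\lambda),$$
where we used $\Pr(H'\neq\emptyset)\le\min\{1,\lambda\pi'\}$. Initially, $\mathrm E\,\Gamma=O(\lambda)$.

*Conclusion.* A generation that is not stalled has $\Phi\ge K^2/(\lambda+1)$ or $\Gamma\ge4^{0.01n}/\lambda$. Stop both potentials at the first such generation and apply Markov's inequality. That generation occurs by time $t\ge1$ with probability $O(\lambda^3t/K)$. For $\lambda,t\le e^{cn}$ and small enough $c$, this is at most $e^{-cn}$. ∎

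### Proofs for Distinction Selection

**Proof of Lemma 2.** Let $x^-$ and $x^+$ be designs of levels $j$ and $j+D$. Let their groups be represented by $x_q$ and $x_p$, respectively. The design $x^+$ passes every test that $x^-$ passes. It also passes the test of level $j+D$, which $x^-$ fails. Hence $p<q$.

A design of level below $j-\Delta$ passes only tests of level below $j$. Since a test of level $j$ is present, such a design passes fewer tests than $x^-$. Consequently,
$$\ell(x_i)\ge j-\Delta\quad\text{for all }i\le q.\tag{5}$$
By the choice of $y_i$,
$$\ell(x_{i+1})<\ell(y_i)\le\ell(x_i)+\Delta.\tag{6}$$

*Case 1: $p\le\mu$.* Like $x^+$, the design $x_p$ passes the test of level $j+D$ and fails the test of level $j+2D$. So $j+1\le\ell(x_p)\le j+2\Delta+1$. Since $x^+$ passes $y_p$, we have $\ell(y_p)\le j+2\Delta+1$. By (5) and (6), $\ell(y_p)\ge j-\Delta+1$. Take $i=p$ and $j'=j+2\Delta+1$.

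*Case 2: $p>\mu\ge m$.* The levels of $x_1,\dots,x_{m+1}$ cannot be strictly decreasing. Choose $i\le m$ with $\ell(x_i)\le\ell(x_{i+1})$. By (6), $\ell(x_i)<\ell(y_i)\le\ell(x_i)+\Delta$, which forces $\Delta\ge1$. Take $j'=\ell(x_i)+\Delta+1$. Then $j'>j$ by (5), and both levels lie in $[j'-3\Delta,j']$. ∎

**Proof of Theorem 2.** Suppose that the populations are engaged at level $j$, and take $i$ and $j'$ from Lemma 2. Each offspring pair descends from $(x_i,y_i)$ with probability at least $1/\mu$.

The numbers $j'$, $j'+D$ and $j'+2D$ exceed each parent's level by between $0$ and $3\Delta+2D=5\Delta+2$. By (L), both new populations contain all three of these levels, capped at $m$, except with probability at most $6e^{-\lambda s/\mu}\le\eta/m$.

If $j'+2D\ge m$, an optimum is then present. Otherwise the populations are engaged at level $j'>j$. The latter can happen fewer than $m$ times, so a union bound completes the proof. ∎

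**Proof of Proposition 1.** Identify individuals with their levels in $[10]$. For each $i\in\{0,1,2\}$, `mutate` maps $z$ to $\min\{z+i,10\}$ with probability $s$. Call an individual created in this way *lucky*. With the remaining probability, `mutate` returns $7$ for a design and $3$ for a test. Start with the designs $1,2$ and the tests $1,2,3$.

Run the algorithm with altered payoffs, computed after replacing every level $z$ by its *truncation* $\min\{z,3\}$. The joint law of a child's truncation and its luck depends only on the truncation of its parent.

Condition on all truncations and on the algorithm's own random choices. These determine the altered run. Under this conditioning, individuals are lucky independently. An unlucky mutation always gives truncation $3$, so an individual of truncation $3$ is lucky with conditional probability at most $3s$.

An altered payoff differs from the true one only if $y>x\ge3$. In that case $y$ is lucky. Moreover, either $x$ is lucky, or $x=7$ and the parent of $y$ has level at least $6$ and is lucky. So each evaluation differs with probability at most $18s^2$.

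Likewise, a design of level $10$ is lucky and has a lucky parent of level at least $8$. Each mutation creates one with probability at most $9s^2$.

The true and altered runs agree until a payoff differs. A union bound over the $T$ operations gives the claim. ∎

### Proofs for Engagement Selection

We use three elementary facts.

**(F1)** We have $1-\Psi\ge1/8$, and hence $1/8\le1+a_j\le2$. Indeed, suppose that one side wins a random game with probability $p$. Two applications of the Cauchy–Schwarz inequality show that it wins all four games with probability at least $p^4$. Finally, $p^4+(1-p)^4\ge1/8$.

**(F2)** By coupling the draws, $|\Psi(w)-\Psi(w')|\le\|w-w'\|$ and $|a_j(w)-a_j(w')|\le2\|w-w'\|$.

**(F3)** On each side, $\sum_j w_ja_j=0$. Thus $G$ is a sum of two variances of $[0,1]$-valued variables, so $G\le1/2$. By Cauchy–Schwarz, $\|v-w\|\le\sqrt{2G}$.

Reversing the order of the ranks preserves mixed samples. It also exchanges the roles of $u_j$ and $u_{j-1}$ for the rank $j$. We call this the *reflection symmetry*.

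**Proof of Lemma 3.** Fix $1<j<M$. Let $A$ be the mass below $j$ on the side of $j\pm1$, and let $B$ be the mass below $j$ on the side of $j$. Then $u_{j-1}=A-B$ and $u_j=B+w_j-A$.

Move the distinguished draw from rank $j-1$ to rank $j+1$. The probability that its side wins all four games rises by $((B+w_j)^2-B^2)(1-A)$. The probability that its side loses all four falls by $((1-B)^2-(1-B-w_j)^2)A$. Therefore
$$a_{j+1}-a_{j-1}=-w_j(2B+w_j-2A)=u_{j-1}^2-u_j^2.\tag{7}$$

It follows that $a_j+a_{j+1}+u_j^2$ has the same value for all $1\le j<M$. Multiply by $u_j$ and sum. Since $\sum_ju_j=1$ and $\sum_ju_j(a_j+a_{j+1})=\sum_jw_ja_j=0$, that value is $S$.

Finally, $p^3+q^3\ge(p+q)^3/4$ whenever $p+q\ge0$. By convexity and $\sum_j w_j=2$,
$$S=\tfrac12\sum_{j=1}^M(u_{j-1}^3+u_j^3)\ge\tfrac18\sum_{j=1}^Mw_j^3\ge M^{-2}.\qquad∎$$

**Proof of Lemma 4.** By the reflection symmetry, we may assume that $k>j$. For an opposing rank $i$ between $j$ and $k$, let $B_i$ be the opposing mass strictly between $j$ and $i$. Then $u_{i-1}\le u+A-B_i$. Summing (7) over these $i$ gives
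$$a_k-a_j=\sum_iw_i(2u_{i-1}-w_i)\le\sum_iw_i\big(2(u+A)-2B_i-w_i\big)=2(u+A)B-B^2.$$

For the second claim, suppose that $a_j=-2h^2$ with $0<h\le1$. Let $I^+$ and $I^-$ be the sets of ranks $k$ above and below $j$, on its side, for which $u+A\le h$. Each such rank has $a_k\le a_j+B(2h-B)\le-h^2$.

There are two possibilities for $I^+$.

- It contains all ranks above $j$ on that side. Its mass is then at least $-u_j$, because $u_j$ equals the opposing mass above $j$ minus the mass of $I^+$.
- It omits one of them. The first omitted rank then shows that the mass of $I^+$ exceeds $h-u_j$.

The same alternatives hold for $I^-$, with $u_{j-1}$ in place of $u_j$. If neither set omits a rank, then $I^-\cup\{j\}\cup I^+$ has mass $1\ge h$. Otherwise its mass is at least $h-u_j-u_{j-1}+w_j=h$. Hence $G\ge h\cdot h^4$, which gives $a_j\ge-2G^{2/5}$. ∎

**Proof of Lemma 5.** The selection step is a quantitative form of the growth inequality of Baum and Eagon (1967). Let $z_1,\dots,z_4$ be the draws from $w$, and let $I$ indicate a mixed sample. Since $x\ge1+\ln x$ for $x>0$,
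$$\Psi(v)=\mathrm E\Big[I\prod_{i=1}^4(1+a_{z_i})\Big]\ge\Psi+2\sum_jw_j\psi_j\ln(1+a_j).$$
Moreover,
$$\psi_j\ln(1+a_j)\ge\frac{(\Psi+a_j)a_j}{1+a_j}=\Psi a_j+\frac{(1-\Psi)a_j^2}{1+a_j}.$$
By (F1) and (F3), we obtain $\Psi(v)\ge\Psi(w)+G/8$.

Next we consider mutation. Lemma 4, (F2) and (F3) give
$$a_j(v)\ge-2G^{2/5}-2\sqrt{2G}\ge-5G^{2/5}.$$
Keep only the samples in which at most one draw comes from $\nu$. This gives
$$\Psi((1-\varepsilon)v+\varepsilon\nu)\ge(1-\varepsilon)^4\Psi(v)+2\varepsilon(1-\varepsilon)^3\sum_j\nu_j\psi_j(v)\ge\Psi(v)-6\varepsilon^2-20\varepsilon G^{2/5}.$$

By (F2), the error $\xi$ costs at most $\varepsilon^{5/3}$. If $G^{3/5}\ge320\varepsilon$, then $20\varepsilon G^{2/5}\le G/16$. Otherwise $20\varepsilon G^{2/5}\le936\,\varepsilon^{5/3}$. Adding these bounds proves the lemma. ∎

**Proof of Lemma 6.** The assumption on $\varepsilon$ gives $d\ge\varepsilon^{1/8}$ and $sd^4\ge\varepsilon^{1/2}$. We use these inequalities, and the smallness of $\varepsilon_0$, throughout.

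Number the generations of the window $0,\dots,2L$. By (1) and (F3), each step moves the profile by at most $\sqrt{2G(w^t)}+5\varepsilon$. By Cauchy–Schwarz and $L\le2d\varepsilon^{-4/5}$,
$$\|w^t-w^0\|\le d/32+10L\varepsilon\le d/16.\tag{8}$$
For $t<2L$ we also have $G(w^t)\le\varepsilon^{4/5}$. Lemma 4 then gives
$$a_j^t\ge-2\varepsilon^{8/25}\ge-d^2/16.\tag{9}$$

Call rank $j$ *fed* if $\nu_j^t\ge sd/16$ for all $t<2L$. Put $f=\varepsilon sd/32\ge\varepsilon^{5/3}$ and $r_j^t=(1-\varepsilon)(1+a_j^t)$. By (1), a fed rank satisfies
$$w_j^{t+1}\ge r_j^tw_j^t+f.\tag{10}$$

**Claim.** If $j$ and $j+1$ are both fed, then $u_j^0>d/2$.

We rule out the two other cases.

*Case 1: $|u_j^0|\le d/2$.* By (8), $|u_j^t|\le9d/16$, so Lemma 3 gives $a_j^t+a_{j+1}^t\ge d^2/2$. By (9) and $|a_i^t|\le1$, we have $a_j^ta_{j+1}^t\ge-d^2/16$. Hence $r_j^tr_{j+1}^t\ge1+d^2/4$.

Both ranks have mass at least $f$ at time $1$. Since $Ld^2\ge\varepsilon^{-2/5}$, inequality (10) gives
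$$w_j^{L+1}w_{j+1}^{L+1}\ge f^2\exp(Ld^2/8)>1,$$
which is impossible.

*Case 2: $u_j^0<-d/2$.* At time $0$, the side of $j$ has mass more than $d/2$ above $j$. Let $I=\{j+2,j+4,\dots,k\}$ be the shortest such list whose mass at time $0$ is at least $d/4$. Let $Z^t$ be its mass at time $t$. By (8), $Z^t\ge3d/16$, and $Z^{t_2}/Z^{t_1}\ge3/5$ for any two times in the window.

Apply Lemma 4 to $j$ and any $i\in I$. By the minimality of $I$ and (8), the quantity $u+A$ is at most $-d/8$ at all times. So $a_i^t\le a_j^t-dw_{j+1}^t/4$. By (F1),
$$1+a_j^t\ge(1+a_i^t)(1+dw_{j+1}^t/8).$$
Equation (1) gives $Z^{t+1}\le\sum_{i\in I}(1+a_i^t)w_i^t+2\varepsilon$. Together these imply
$$r_j^t\ge\Big(1-\frac{12\varepsilon}d\Big)\Big(1+\frac{dw_{j+1}^t}8\Big)\frac{Z^{t+1}}{Z^t}.$$
Since $L\varepsilon/d\le2\varepsilon^{1/5}$, for all $0\le t_1\le t_2\le2L$ we obtain
$$\prod_{t=t_1}^{t_2-1}r_j^t\ge\frac12\prod_{t=t_1}^{t_2-1}\Big(1+\frac{dw_{j+1}^t}8\Big).\tag{11}$$

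The assumption $u_j^0<-d/2$ also implies that the side of $j+1$ has mass more than $d/2$ below $j+1$. By the reflection symmetry, (11) therefore holds with $j$ and $j+1$ exchanged. In particular, every product of consecutive factors $r_{j+1}^t$ is at least $1/2$. Iterating (10) gives $w_{j+1}^t\ge tf/2$.

Now apply (10) and (11) to rank $j$ between times $L$ and $2L$:
$$w_j^{2L}\ge\frac f2\Big(1+\frac{dLf}{16}\Big)^L\ge\frac f2\exp\Big(\frac{dL^2f}{32}\Big).$$
Here $dL^2f\ge sd^4\varepsilon^{-3/5}/32\ge\varepsilon^{-1/10}/32$. The right-hand side therefore exceeds $1$, which is impossible. This proves the claim.

By (M2), the ranks $2b-1$, $2b$ and $2b+1$ are fed. Suppose that the ranks $2b-1,\dots,k$ are fed, where $2b+1\le k<M$. The claim gives
$$w_{k-1}^0=u_{k-2}^0+u_{k-1}^0>d.$$
By (8) and (F1), $v_{k-1}^t\ge d/16$ throughout the window. By (M1), rank $k+1$ is fed.

By induction, all ranks from $2b-1$ to $M$ are fed. So $u_j^0>d/2$ for $2b-1\le j<M$. As $u_M=0$, every rank $j\ge2b$ has $w_j^0>d/2$. The lemma now follows from (8). ∎

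**Proof of Theorem 3.** Let $\tau=\lceil\varepsilon^{-5/3}\rceil$. Given generation $t$, each $w_j^{t+1}$ is the mean of $\lambda$ independent indicators, and $\xi_j^t$ is its deviation from its expectation. Hoeffding's inequality gives
$$\Pr\big(|\xi_j^t|>d\varepsilon^{5/3}\big)\le2\exp(-2\lambda d^2\varepsilon^{10/3})\le2\exp(-2\varepsilon^{-5/12}).$$
Take a union bound over the $M\tau$ pairs $(j,t)$. With probability at least $1-\exp(-\varepsilon^{-1/3})$, we have $\|\xi^t\|\le\varepsilon^{5/3}$ for all $t<\tau$.

On this event, summing Lemma 5 and using $0\le\Psi\le1$ gives
$$\sum_{t<\tau}G(w^t)\le16\big(1+1000\,\tau\varepsilon^{5/3}\big)=O(1).$$
Divide the $\tau$ steps into windows of length $2L$ and a shorter remainder. Only $O(L/d^2)$ windows can fail to be calm. Together with the remainder, they contain $O(L^2/d^2)=O(\varepsilon^{-8/5})$ generations. In every other generation, Lemma 6 gives mass at least $d/4=1/(8m)$ to each rank $j\ge2b$. This proves the first assertion.

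In particular, from any populations, an optimum appears within $O(\varepsilon^{-8/5})$ generations with probability at least $1/2$. The expected number of generations is therefore $O(\varepsilon^{-8/5})$. Each generation uses $4\lambda$ evaluations. ∎
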